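\documentclass[final,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\zu}{\boldsymbol{u}}
\newcommand{\zw}{\boldsymbol{w}}
\newcommand{\zx}{\boldsymbol{x}}
\newcommand{\zy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}

\begin{document}

\title{A Short Proof of the Detection Guarantee for Random Access Bandwidth Request in WiMAX}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random access bandwidth request, a base station must decide which codes are present in a noisy superposition. Hyder proposed a greedy correlation detector for this task and bounded its error probability. We give a short proof of that bound, with the same constants and the same range of thresholds. One inequality shows that the first iteration already selects exactly the active codes, so neither an induction nor a Gaussian product inequality is needed. Like the original proof, ours takes the noise at each correlator output to be Gaussian. We show that the bound is false if this approximation is dropped, and that the same short argument gives a corrected bound for the exact channel model.
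\end{abstract}

\section{Introduction}
A WiMAX subscriber asks for uplink bandwidth by sending a randomly chosen code over a set of shared subcarriers. Several subscribers may do so at once, and the base station (BS) has to identify their codes before it can serve them. The work in \cite{hyder} lets each subscriber pre-equalize its code with an imperfect channel estimate, and recovers the codes by a greedy algorithm called correlation based multiuser detection (CMUD). Its main theoretical result \cite[Lemma 1]{hyder} bounds the error probability of CMUD. The proof in \cite[Appendix B]{hyder}, the only one we know, consists of two auxiliary lemmas and an induction over the iterations.

That proof belongs to the coherence based analysis of sparse recovery. The work in \cite[Thm. 4]{bee} obtains the same probability bound for orthogonal matching pursuit and for thresholding in white noise. Its conditions for the two algorithms coincide when all nonzero coefficients have equal magnitude, which suggests that iteration should be unnecessary for binary signals. The analysis has been carried over to one-step and decision-feedback multiuser detectors in \cite{xeg}. The argument closest to ours is the study of one-step thresholding in \cite[Lemma 1]{bcj}, where interference and noise are bounded in the $\ell_\infty$ norm. Controlling noise correlations by a union bound and the Gaussian tail estimate is standard (see, e.g., \cite{ct}), and correlating with a matrix other than the dictionary has been studied in \cite{sv}. None of these tools is new here. Our observation is that, under the hypotheses of \cite{hyder}, CMUD reduces to one-step thresholding.

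This note makes the following contributions:
\begin{enumerate}
\item We prove the bound of \cite[Lemma 1]{hyder} under the Gaussian noise model used in its original proof. The whole argument is Appendix-\ref{app:main}, which has two displayed formulas and relies on no cited result.
\item The argument also shows that two iterations suffice however many users are active, and that the correlator noises need not be jointly Gaussian.
\item The Gaussian model is introduced in \cite{hyder} by an appeal to the central limit theorem. We prove that it has to be a hypothesis, because the stated bound fails for the exact channel model. We then give a bound that does hold for that model.
\end{enumerate}

{\bf Notations:} We write $[\cdot]_r$ for the real part, $\bC_j$ for column $j$ of $\bC$, and $\|\zx\|_\infty=\max_j|x_j|$. The circularly symmetric complex Gaussian law of variance $\sigma^2$ is $\mathcal{CN}(0,\sigma^2)$. Logarithms are natural.

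\section{Data Model and Problem Statement}
\subsection{General System Model}\label{sec:model}
We recall the model of \cite{hyder}. There are $L$ subcarriers and $K>L$ codes, which form the columns of $\bC\in\{-1,+1\}^{L\times K}$. A set $\cS$ of $M$ codes is active. Its indicator vector is $\zx\in\{0,1\}^K$, and $\epsilon=M/K$.

On subcarrier $n$, the user of code $j$ divides its symbol by the channel estimate $h_{n,j}+e_{n,j}$. The symbol then passes through the channel $ah_{n,j}+\eta_{n,j}$, where $a$ is a complex constant. The BS therefore receives
\begin{align}\label{eq:y}
\zy=\bC\zx-\zu+\vartheta,
\end{align}
where $\vartheta$ is the receiver noise and
\begin{align}\label{eq:u}
u_n=\sum_{j\in\cS}\bC_{n,j}\lambda_{n,j},\qquad
\lambda_{n,j}=1-\frac{ah_{n,j}+\eta_{n,j}}{h_{n,j}+e_{n,j}}.
\end{align}
The variables $h_{n,j},e_{n,j},\eta_{n,j},\vartheta_n$ are independent of each other and of $\cS$. They have $\mathcal{CN}$ laws with variances $\sigma_h^2>0$, $\sigma_e^2$, $\sigma_\eta^2$ and $\sigma_\vartheta^2$ respectively.

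\subsection{Formal Problem Statement}
From $\zy$, the BS forms an estimate $\hat{\mathbb{T}}$ of $\cS$. We seek an upper bound on $P_e=\Pr\{\hat{\mathbb{T}}\ne\cS\}$.

\section{Correlation Based Code Detector}
The detector uses a fixed decoder matrix $\bD\in\mathbb{R}^{L\times K}$, normalized so that $\bD_\ell^\top\bC_\ell=1$ for every $\ell$. By \eqref{eq:y}, the correlator outputs are
\begin{align}\label{eq:w}
\bD^\top[\zy]_r=\bD^\top\bC\zx+\zw,\qquad \zw=\bD^\top[\vartheta-\zu]_r.
\end{align}

\subsection{Statistical Model of the Noise}
Let $\mu_r$ be the mean of $[\lambda_{n,j}]_r$, and let $\sigma_r^2$ be a finite variance parameter. In \cite[Appendix A]{hyder} this parameter is computed from a truncated integral; any value is allowed here.

\begin{Asm}\label{asm}
Each $w_\ell$ is Gaussian, with mean and variance
\begin{align*}
m_\ell&=-\epsilon\mu_r\sum_{j=1}^K\bD_\ell^\top\bC_j,\\
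\sigma_\ell^2&=(M\sigma_r^2+\sigma_\vartheta^2/2)\,\|\bD_\ell\|_2^2.
\end{align*}
\end{Asm}

This is the law that \cite[Appendix B]{hyder} adopts through the central limit theorem and then treats as exact. That proof also takes the $w_\ell$ to be jointly Gaussian, which we do not require. Section-\ref{sec:exact} shows that Assumption-\ref{asm} cannot be omitted.

\subsection{The CMUD Algorithm}
Table-\ref{tab:algo} restates the algorithm. Each iteration selects all codes whose correlation with the residual exceeds $\kappa$ in modulus, and subtracts them. No rule for Step 4 is specified in \cite{hyder}, whose proof keeps $\kappa$ in the interval \eqref{eq:k} below. Our statement covers every such rule.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{The CMUD algorithm of \cite{hyder}}\label{tab:algo}
\begin{tabular}{l}
\hline
{\bf Input:} $\bC$, $\bD$, $\zy$, a threshold $\kappa$, a positive integer $M_0$.\\
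{\bf Start} with $\mathbb{T}=\emptyset$ and $\zz=[\zy]_r$.\\
{\bf Repeat} at most $M_0$ times:\\
\quad 1. Select $\mathbb{I}=\{\ell:|\bD_\ell^\top\zz|>\kappa\}$.\\
\quad 2. Leave the loop if $\mathbb{I}$ is empty.\\
\quad 3. Add $\mathbb{I}$ to $\mathbb{T}$ and subtract $\sum_{\ell\in\mathbb{I}}\bC_\ell$ from $\zz$.\\
\quad 4. Choose the next value of $\kappa$.\\
{\bf Output:} $\hat{\mathbb{T}}=\mathbb{T}$.\\
\hline
\end{tabular}
\end{table}

\subsection{Performance Analysis}
The decoder enters the bound through
\begin{gather*}
\alpha=\max_\ell\Big|\sum_{j=1}^K\bD_\ell^\top\bC_j\Big|,\qquad
\beta=\max_{\ell\ne j}|\bD_\ell^\top\bC_j|,\\
\gamma=\max_\ell\|\bD_\ell\|_2.
\end{gather*}
For $\nu>0$ we abbreviate
\begin{align*}
t=\sqrt{2(1+\nu)\log K},\qquad
p_\nu=\frac{K^{-\nu}}{\sqrt{\pi(1+\nu)\log K}}.
\end{align*}

\begin{Lem}[Main result]\label{lem:main}
Let Assumption-\ref{asm} hold, let $\nu>0$ and $M_0\ge M$, and put
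\begin{align}\label{eq:tau}
\tau=\epsilon|\mu_r|\alpha+\gamma t\sqrt{M_0\sigma_r^2+\sigma_\vartheta^2/2}.
\end{align}
Suppose that $\tau+M_0\beta<1/2$, that the initial threshold satisfies
\begin{align}\label{eq:k}
\tau+M_0\beta<\kappa<1-M_0\beta-\tau,
\end{align}
and that later thresholds are at least $\tau$. Then, with probability at least $1-p_\nu$, the first iteration of CMUD selects exactly $\cS$ and the second, if there is one, selects nothing. In particular,
\begin{align}\label{eq:pe}
P_e\le(\pi(1+\nu)\log K)^{-1/2}K^{-\nu}.
\end{align}
More generally, Assumption-\ref{asm} and \eqref{eq:tau} may be replaced by the condition that each $w_\ell$ is Gaussian, with a mean $m_\ell$ and a standard deviation $\sigma_\ell$ such that
\begin{align}\label{eq:gen}
|m_\ell|+t\sigma_\ell\le\tau.
\end{align}
\end{Lem}
{\bf Proof:} Given in Appendix-\ref{app:main}. \feop

Inequality \eqref{eq:pe} is the conclusion of \cite[Lemma 1]{hyder}. There, \eqref{eq:tau} is written with $\mu_r$ in place of $|\mu_r|$, and the proof tacitly takes $\mu_r\ge0$. This holds whenever $|a|\le1$, by \eqref{eq:rep} below.

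\subsection{Comparison with the Earlier Proof}
The proof in \cite{hyder} has three parts, each of which is removed or shortened.

First, it bounds the probability that all $|w_\ell|$ are small from below by the product of the individual probabilities. For centered jointly Gaussian variables this is \v{S}id\'ak's theorem \cite{sidak}, which is also the tool of \cite{bee,xeg}. The product is then weakened by Bernoulli's inequality. The outcome is exactly the union bound, so both steps can be skipped.

Second, it estimates the largest inactive output and the largest active output separately. We estimate one quantity, the $\ell_\infty$ distance from the output vector to $\zx$. Since $\zx$ is binary, this settles all $K$ decisions at once.

Third, control of the largest active output guarantees only one new code per iteration. The estimates must then be repeated for every residual, within an induction. In our proof no partially decoded residual arises.

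\section{Role of the Gaussian Assumption}\label{sec:exact}
We now drop Assumption-\ref{asm} and work with the exact model of Section-\ref{sec:model}. Nothing in this section is used to prove Lemma-\ref{lem:main}.

\subsection{Statistical Properties of $\lambda$}
Ratios of complex Gaussian variables have been studied in \cite{baxley}. Instead of their density we use the familiar device of conditioning on the channel estimate (see \cite{kul} for a recent instance).

Omit the indices, and put $\sigma_v^2=\sigma_h^2+\sigma_e^2$ and $c=a\sigma_h^2/\sigma_v^2$. The variables $h+e$ and $c(h+e)-(ah+\eta)$ are jointly circular Gaussian and uncorrelated, hence independent. Normalizing them to independent $\mathcal{CN}(0,1)$ variables $g$ and $\xi$ gives
\begin{align}\label{eq:rep}
\lambda=1-c+s\,\frac{\xi}{g},\qquad
s^2=\frac{\sigma_\eta^2}{\sigma_v^2}+\frac{|a|^2\sigma_h^2\sigma_e^2}{\sigma_v^4}.
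\end{align}
As $|g|^2$ is exponential with mean one, $\Ex|g|^{-1}$ is finite and $\Ex|g|^{-2}$ is infinite. Thus $\mu_r=1-[c]_r$, and $[\lambda]_r$ has infinite variance when $s>0$. This divergence is noted in \cite[Appendix A]{hyder}. With $\sigma_r^2=\infty$ no threshold would satisfy \eqref{eq:k}, so a finite substitute is needed for the bound to have content.

By \eqref{eq:u}, \eqref{eq:w} and \eqref{eq:rep}, given $\cS$ and all $g_{n,j}$, each $w_\ell$ is exactly Gaussian with
\begin{align}
m_\ell&=-\mu_r\bD_\ell^\top\bC\zx,\label{eq:cm}\\
\sigma_\ell^2&=\frac{s^2}{2}\sum_{n=1}^L\sum_{j\in\cS}\frac{\bD_{n,\ell}^2}{|g_{n,j}|^2}
+\frac{\sigma_\vartheta^2}{2}\|\bD_\ell\|_2^2.\label{eq:cv}
\end{align}

\subsection{Performance Analysis for the Exact Model}
Assumption-\ref{asm} ignores two effects: an active code is attenuated by the factor $1-\mu_r$, and the noise has heavy tails. Either one can violate \eqref{eq:pe}.

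\begin{Lem}\label{lem:false}
Fix the channel parameters and any finite $\sigma_r$. Let $M=M_0=1$ and $\nu=2$, and define $\tau$ by \eqref{eq:tau}. There are codes and decoders with $K\to\infty$ and $\tau+\beta\to0$, so that every fixed $\kappa\in(0,1)$ eventually satisfies \eqref{eq:k}, for which the exact model behaves as follows.
\begin{enumerate}
\item If $0<\mu_r<1$ and $\kappa=1-\mu_r/2$, then $P_e\to1$. This remains true if the $[\lambda_{n,j}]_r$ are independent with any other fixed law of mean $\mu_r$, such as a truncated one.
\item If $s>0$ and $K$ is large, then $P_e>p_\nu$ for every $\kappa\le1$.
\end{enumerate}
\end{Lem}
{\bf Proof:} Given in Appendix-\ref{app:false}. \feop

Hence \cite[Lemma 1]{hyder} has to be read as a statement about the Gaussian model. For the exact model, a conditional application of Lemma-\ref{lem:main} gives the following substitute.

\begin{Lem}\label{lem:exact}
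Let $\nu>0$, $M_0\ge M$, $R\ge1$ and $d=\max_{n,\ell}|\bD_{n,\ell}|$. Replace \eqref{eq:tau} by
\begin{align*}
\tau=|\mu_r|(1+M_0\beta)+t\sqrt{(s^2d^2R+\gamma^2\sigma_\vartheta^2)/2}.
\end{align*}
If the thresholds satisfy the conditions of Lemma-\ref{lem:main} with this $\tau$, then in the exact model
\begin{align*}
P_e\le p_\nu+ML(1+\log R)/R.
\end{align*}
\end{Lem}
{\bf Proof:} Given in Appendix-\ref{app:exact}. \feop

\section{Conclusion}
Under the conditions of \cite{hyder}, the correlator outputs lie, with high probability, close enough to the binary activity vector for one thresholding step to recover it. The error bound for CMUD follows from this fact and a union bound. The Gaussian model behind the bound is a real hypothesis. Without it the same argument still applies, at the price of a different noise margin and an extra error term due to small channel estimates.

\appendices

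\section{Proof of Lemma-\ref{lem:main}}\label{app:main}
Assumption-\ref{asm}, \eqref{eq:tau} and $M\le M_0$ give \eqref{eq:gen}, by the definitions of $\alpha$ and $\gamma$. Each $w_\ell$ has the law of $m_\ell+\sigma_\ell Z$ with $Z$ standard normal, so \eqref{eq:gen} yields $\Pr\{|w_\ell|>\tau\}\le\Pr\{|Z|>t\}$. Summing over $\ell$,
\begin{align*}
\Pr\{\|\zw\|_\infty>\tau\}
&\le K\sqrt{\frac{2}{\pi}}\int_t^\infty\frac{z}{t}\,e^{-z^2/2}\,dz\\
&=K\sqrt{\frac{2}{\pi}}\,\frac{e^{-t^2/2}}{t}=p_\nu.
\end{align*}

Now let $\|\zw\|_\infty\le\tau$. Every entry of $\bD^\top\bC-\bI$ has modulus at most $\beta$, and $\zx$ has at most $M_0$ ones. By \eqref{eq:w} and \eqref{eq:k},
\begin{align*}
\|\bD^\top[\zy]_r-\zx\|_\infty
&=\|(\bD^\top\bC-\bI)\zx+\zw\|_\infty\\
&\le M_0\beta+\tau<\min\{\kappa,1-\kappa\}.
\end{align*}
Thus $|\bD_\ell^\top[\zy]_r|>\kappa$ exactly when $x_\ell=1$, and the first iteration selects $\cS$. It subtracts $\bC\zx$, so a second iteration sees the outputs $\zw$. As its threshold is at least $\tau$, it selects nothing, and CMUD returns $\cS$. \feop

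\section{Proof of Lemma-\ref{lem:false}}\label{app:false}
Let $K$ be a power of two and $L=K-1$. Obtain $\bC$ by deleting the all-ones row from the Sylvester--Hadamard matrix of order $K$, and take $\bD=\bC/L$. Distinct columns of $\bC$ have inner product $-1$, so $\alpha=0$, $\beta=1/L$ and $\gamma=L^{-1/2}$. Hence $\tau+\beta\to0$. Let $j$ be the active code. Since $M_0=1$, there is only one iteration.

1) The output for code $j$ is
\begin{align*}
\bD_j^\top[\zy]_r=1-\frac1L\sum_{n=1}^L[\lambda_{n,j}]_r+\frac1L\bC_j^\top[\vartheta]_r.
\end{align*}
By the weak law of large numbers it tends in probability to $1-\mu_r\in(0,\kappa)$. So code $j$ is missed with probability tending to one.

2) Take $\ell\ne j$ and condition on all $g_{n,j}$. By \eqref{eq:cv}, the output for code $\ell$ is Gaussian with variance at least $s^2/(2L^2|g_{1,j}|^2)$. This quantity is at least one with probability $1-e^{-s^2/(2L^2)}$. A Gaussian variable of variance at least one has density at most $(2\pi)^{-1/2}<2/5$, so it lies outside $[-1,1]$ with probability at least $1/5$. In that case the inactive code $\ell$ is selected. Therefore
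\begin{align*}
P_e\ge\frac15\Big(1-e^{-s^2/(2L^2)}\Big)\sim\frac{s^2}{10K^2},
\end{align*}
whereas $p_2=K^{-2}/\sqrt{3\pi\log K}=o(K^{-2})$. \feop

\section{Proof of Lemma-\ref{lem:exact}}\label{app:exact}
We may fix $\cS$. Put $V=\sum_{n=1}^L\sum_{j\in\cS}|g_{n,j}|^{-2}$ and condition on all $g_{n,j}$. If $V\le R$, then \eqref{eq:cm} and \eqref{eq:cv} satisfy \eqref{eq:gen}, because $|\bD_\ell^\top\bC\zx|\le1+M_0\beta$. Lemma-\ref{lem:main} bounds the conditional error probability by $p_\nu$ in this case, so $P_e\le p_\nu+\Pr\{V>R\}$.

Next, $\Pr\{|g|^{-2}>v\}=1-e^{-1/v}\le\min\{1,1/v\}$. Integrating over $0<v<R$ gives $\Ex\min\{|g|^{-2},R\}\le1+\log R$. If $V>R$, its $ML$ terms still sum to at least $R$ after each is capped at $R$. Markov's inequality for the capped sum gives $\Pr\{V>R\}\le ML(1+\log R)/R$. \feop

\end{document}
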